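# Waiting Buys a Square Root: Age of Information in Mobile Edge Computing with Task Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the age-minimal mobile edge computing (MEC) game of Jin *et al.*, devices share first-come-first-served (FCFS) servers, may wait before generating a task, and lose any task that misses a deadline. We ask how much one device gains by waiting when the others do not. Consider $M$ devices, one exponential server of rate 1, and deadline $D$. Without a deadline, waiting saves at most $1/2$ of an average *Age of Information (AoI)* of $(3M+1)/2$. With a deadline, the queue is a variant of Hammersley's particle process. When nobody waits, we obtain the exact AoI distribution, express runs of dropped tasks through Wishart eigenvalues, and show that the average AoI is $M+\frac12\min(D,M)+O(\sqrt M)$. We then let one device wait, after each delivery, until the deadline of the delivered task has passed. Whenever $1/M\ll D\ll M$, its average AoI falls to $(1+o(1))\sqrt{MD/2}$. For $D\ll1/M$ it captures almost the whole server.

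## I. Introduction

### A. Background and Motivations

AoI is the time since the generation of the freshest delivered update [2]. A source can sometimes lower it by waiting before it sends [3]. Jin *et al.* [1] make waiting a strategic action in an MEC game, and train the devices toward a Nash equilibrium. Each device has at most one outstanding task, edge queues are FCFS with exponential service, and late tasks are dropped.

The deadline is varied in their experiments but plays no part in their analysis. Yet it changes how the server is shared. When most tasks expire, a task is served only between its predecessor's departure and its own deadline. Its chance of delivery therefore depends on its generation time, which the waiting action controls.

**Key Question.** *How much can one device gain by waiting when the other devices do not, and how does the deadline change the answer?*

### B. Challenges

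*How to compute the AoI when tasks are dropped?* The AoI depends on the lengths of runs of drops. Successive drops are dependent through the generation times of all other devices.

*How to analyze a single deviation?* One waiting device rearranges the tasks around it, so it cannot treat them as a fixed environment. We have no formula for the resulting stationary law. Throughput estimates are also insufficient, since rare long outages could dominate the AoI.

### C. Solution Approaches and Contributions

We view generation times modulo $D$ as particles on a circle. A waiting device then acts as a fixed obstacle. Our contributions are as follows.

- We solve the zero-wait system for all $M$ and $D$ (Theorem 1), and find its average AoI up to $O(\sqrt M)$, uniformly in $D$ (Theorem 2).
- We prove that a threshold policy, which uses only the device's last latency, attains average AoI asymptotic to $\sqrt{MD/2}$ against zero-wait devices (Theorem 3). Thus waiting gains the unbounded factor $\sqrt{2M/D}$.
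- We show that this policy is asymptotically within a factor 2 of every policy that never waits beyond the previous deadline, and that it starves the other devices when $D\ll1/M$ (Proposition 2).

## II. Literature Review

**Waiting and Deadlines:** Sun *et al.* [3] found optimal waiting policies for one source. The closest work is by Arafa, Yates, and Poor [4], who combine waiting with a cutoff time and show that a threshold no larger than the cutoff is optimal. Deadlines with exogenous arrivals are analyzed in [5], [6]. *All of these concern a single source.*

**Multi-Source Queues and Games:** Yates and Kaul [7] study Poisson sources sharing a queue, including selfish rate choice. The multi-source FCFS M/GI/1 queue without deadlines is solved in [8], and a random-access game is studied in [9]. Floyd and Jacobson [10] observed that the phases of periodic flows can bias drop-tail gateways, which is a qualitative precedent for our effect. *We know of no earlier AoI analysis of several generate-at-will sources in an FCFS queue with deadlines.*

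**Hammersley's Process:** We borrow several tools from this subject [11]. They are Burke's theorem with unused services [12], stationary systems with sources and sinks [14], comparison through exit points [15], and determinantal transition kernels [16]. Our zero-wait recursion is a closed version of the tandem of stores in [13]. Tracy and Widom [17] connected monotone subsequences of random words to the smallest Wishart eigenvalue, and Theorem 1(b) is an identity of the same family. Our obstacle is reminiscent of the slow bond [18].

## III. System Model

We take the model of [1] with one edge server, identical devices, no local processing, and negligible transmission time.

### A. Device Model

There are $M=n+1\ge2$ devices, each with at most one outstanding task. A task *departs* when it is delivered or dropped. Its latency $Y\le D$ is the time from generation to departure, and its *slack* is $D-Y$. After a departure, the device waits for a time $Z\ge0$ and generates its next task. Initially each device has a task, and the generation times are distinct.

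### B. Edge Server Model

The server is FCFS with exponential service times of mean 1. Equivalently, the task at the head of the queue is delivered at each point of a unit-rate Poisson process $\Pi$. A task still present $D$ time units after its generation is dropped, even if it is in service. Tasks therefore depart in order of generation.

### C. Age of Information

Let $\Delta_m(t)$ be the time since the generation of the last delivered task of device $m$. Its cost is
$$\bar\Delta_m=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta_m(t)\,dt .$$

### D. Game Formulation

Devices $2,\dots,M$, called *rivals*, use the zero-wait policy $Z=0$. We study the options of device 1. Without a deadline it has almost nothing to gain.

**Proposition 1** (No Deadline). *If $D=\infty$, zero wait gives $\bar\Delta_1=(3M+1)/2$. Every stationary policy that chooses $Z$ from the last latency, with $\mathbb EZ^2<\infty$, gives $\bar\Delta_1\ge3M/2$.*

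*Proof.* Each task of device 1 finds $n$ tasks ahead of it. Its latency is thus Gamma$(M)$ and independent of the past. The trapezoid formula [1], [3] gives $\bar\Delta_1=M+\mathbb E(Y+Z)^2/(2\mathbb E[Y+Z])$. This is at least $3M/2$ by Jensen's inequality, and equals $(3M+1)/2$ for $Z=0$. ∎

From now on $D<\infty$.

## IV. The Zero-Wait System

### A. Stationary Regime

Let $N$ be Poisson with mean $D$, and put $p_j=\Pr(N\ge j)$ and $\theta=p_M/p_n$.

**Lemma 1.** *If all devices use zero wait, there is a stationary regime with the following properties.*

1. *The latency has density $e^{-y}y^n/(n!\,p_n)$ on $(0,D)$ and an atom $1-\theta$ at $D$. Moreover, $\mathbb EY=M\theta$ and $\mathbb EY^2=M(M+1)p_{M+1}/p_n$.*
2. *When a task of latency $y$ departs, the times remaining to the deadlines of the other $n$ tasks are uniform order statistics on $(D-y,D)$.*

This section concerns that regime. Departures occur at total rate $1/\theta$, and each device receives deliveries at rate $1/M$.

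### B. Exact Distribution

Define
$$\ell_{k,i}(x)=\sum_{r=0}^k\binom kr\frac{x^{i+r}}{(i+r)!}.$$
Write $s\ge0$ as $kD+v$, with $k$ an integer and $0\le v<D$. For $1\le i\le n$, set
$$\Psi_i(x)=\ell_{k+1,i}(x)-\mathbf 1\{i=n\}\,\ell_{k,n+1}\big((x-v)^+\big).$$
Let $\Phi(s,y)$ be the $n\times n$ determinant whose $i$th row is
$$\big(\Psi_i(D)-\Psi_i(D-y),\ \Psi_i'(D),\ \dots,\ \Psi_i^{(n-1)}(D)\big).$$
Let $R_k$ be the probability that a device's next $k$ tasks are dropped, given that its last task was dropped. We put $R_0=1$.

**Theorem 1** (Exact Law). *(a) The stationary AoI of a device has density*
$$f(x)=\frac{e^{-x}}{Mp_M}\int_0^{\min(x,D)}\Phi(x-y,y)\,dy .$$
*(b) Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $V=\mathsf{G}\mathsf{G}^*$, where $\mathsf G$ is a $k\times(k+M)$ matrix of independent standard complex Gaussians. Then*
$$R_k=\mathbb E\prod_{i=1}^k\Big(1-\frac D{\lambda_i}\Big)^+ .$$

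Lemma 1 and Theorem 1 are proved in Appendix A.

### C. Average AoI

**Theorem 2** (Zero-Wait AoI). *Under zero wait, uniformly in $D>0$,*
$$\bar\Delta_m=M+\tfrac12\min(D,M)+O(\sqrt M).$$

Appendix B deduces this from Theorem 1(b). A short deadline thus lowers the AoI of every device by about one third.

## V. One Waiting Device

### A. The Clocked Policy

**Definition 1.** The *clocked policy* is $Z=D-Y$.

A clocked device generates a task exactly every $D$ time units. It differs from a zero-wait device only after a delivery.

**Theorem 3** (Square-Root Law). *Let device 1 be clocked. If $D/M\to0$ and $MD\to\infty$, then, from every initial state,*
$$\bar\Delta_1=(1+o(1))\sqrt{MD/2}.$$

In particular, for any fixed deadline, waiting reduces the AoI from order $M$ to order $\sqrt M$.

Informally, each delivery to a rival moves its generation times earlier modulo $D$, while device 1 stays put. An empty interval of some length $g$ opens in front of device 1, which then succeeds in about a fraction $g$ of its attempts. Rivals get past it when two service points fall in this interval, which happens at rate $g^2/2$ per period. The other rivals circulate at rate about $D/M$ per period. These rates balance at $g=\sqrt{2D/M}$, giving AoI $D/g$. The proof is in Appendices D and E.

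### B. Near-Optimality and Starvation

Put $\iota=D/\theta-M=\mathbb E[N-M\mid N\ge M]$. For $j\ge M$ we have $\Pr(N=j+1)/\Pr(N=j)\le D/(M+1)$. Comparison with a geometric law gives
$$\iota\le\frac D{M+1-D}\qquad(D\le M).\tag{1}$$

**Lemma 2** (Slack Budget). *Let $D\le M$, and let device 1 use any causal policy with $Z\le D-Y$. The expected total slack of its tasks departing in $[0,T]$ is at most $\iota T/D+O(1)$ as $T\to\infty$.*

**Proposition 2.** *(a) In the regime of Theorem 3, every causal policy with $Z\le D-Y$ has $\bar\Delta_1\ge(\frac12-o(1))\sqrt{MD/2}$.*

*(b) If device 1 is clocked and $D\le1$, the rivals together receive deliveries at rate at most $\sqrt{MD}$. The mean of their average AoIs is at least $n/(2\sqrt{MD})$.*

Both statements are proved in Appendix C. The class in (a) contains all threshold policies with threshold at most $D$.

## VI. Conclusion

A task deadline changes the value of waiting against zero-wait devices from an additive $1/2$ to a factor $\sqrt{2M/D}$. Short deadlines improve the zero-wait profile, but they also take it arbitrarily far from equilibrium.

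Our results concern one server and identical devices. We have not determined the best response among policies that wait beyond the previous deadline, or the equilibria when all devices may wait.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Stationarity.* Let $b_i$ be the time that the $i$th departing task spends at the head of the queue. This task was generated at departure $i-M$. Hence
$$b_i=\min(E_i,\ D-b_{i-1}-\dots-b_{i-n})$$
with independent unit exponentials $E_i$, and its latency is $b_{i-n}+\dots+b_i$.

Give $(b_1,\dots,b_n)$ the density $e^{-\sum b_i}/p_n$ on $\{\sum b_i<D\}$. Then $(b_1,\dots,b_M)$ has density $e^{-\sum b_i}/p_n$ where its sum is below $D$, and measure $e^{-D}db_1\cdots db_n/p_n$ on the face where its sum equals $D$. This law is symmetric in all $M$ coordinates, which proves stationarity.

Integration gives part 1 of Lemma 1. Given its sum $y$, the vector is uniform on a simplex. The remaining times to the deadlines are $D-y+b_1+\dots+b_j$ for $1\le j\le n$, which gives part 2.

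*Transition kernel.* Suppose a tagged device generates a task at time 0, and the other deadlines are $x_1<\dots<x_n$. Those tasks depart at times $u_j=\min(u_{j-1}+E_j,x_j)$, where $u_0=0$. The law of $u$ is $e^{-u_n}\mu_x(du)$, with
$$\mu_x(du)=\prod_{j=1}^n\big(\mathbf 1\{u_{j-1}<u_j<x_j\}\,du_j+\delta_{x_j}(du_j)\big).$$
Given $u$, the tagged task is undelivered at time $v\le D$ with probability $e^{-(v-u_n)^+}$. If it is dropped, the situation repeats with $x$ replaced by $u$.

Write $\mathcal Kh(x)=\int h\,d\mu_x$ and $w(u)=e^{-(u_n-v)^+}$. The time $X$ to the tagged device's next delivery then satisfies
$$\Pr{}_x(X>kD+v)=e^{-kD-v}\,\mathcal K^{k+1}w(x).\tag{2}$$

Let $J\varphi(x)=\int_0^x\varphi$. We claim that
$$\mathcal K\det\big[\varphi_i^{(j-1)}(u_j)\big]=\det\big[(\varphi_i+J\varphi_i)^{(j-1)}(x_j)\big].\tag{3}$$
Integrate in the order $u_n,\dots,u_1$. Column $j$ becomes $(\varphi_i+J\varphi_i)^{(j-1)}(x_j)-(J\varphi_i)^{(j-1)}(u_{j-1})$. The subtracted vector is column $j-1$ when $j\ge2$, and is zero when $j=1$. This proves (3).

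*Proof of (a).* Regard $w$ as a function of one variable. Take $\varphi_i=J^{i-1}1$ for $i<n$ and $\varphi_n=J^{n-1}w$. The matrix $[\varphi_i^{(j-1)}(u_j)]$ is triangular, with determinant $w(u_n)$. Since $(1+J)w(x)=1+x-(x-v)^+$, we have $(1+J)^{k+1}\varphi_i=\Psi_i'$. Thus $\mathcal K^{k+1}w=\det[\Psi_i^{(j)}(x_j)]$.

Integrate over $D-y<x_1<\dots<x_n<D$, cancelling columns in the same way. By (2) and Lemma 1,
$$\Pr(X>s\mid Y=y)=n!\,y^{-n}e^{-s}\,\Phi(s,y).$$
After a delivery, the AoI grows at unit speed from $Y$ to $Y+X$. Therefore $f(x)=\frac1M\Pr(Y\le x<Y+X\mid Y<D)$. Inserting the density of $Y$ gives (a).

*Proof of (b).* From state $x$, the next $k$ tasks are dropped with probability $e^{-kD}\mathcal K^k1(x)$. The same computation with $y=D$ gives
$$R_k=n!\,D^{-n}e^{-kD}\,\mathrm{Wr}(\ell_{k,1},\dots,\ell_{k,n})(D),$$
where Wr is the Wronskian. Since $\ell_{k+1,i}=\ell_{k,i}+\ell_{k,i+1}$, we may replace its arguments by $\ell_{k,1},\ell_{k+1,1},\dots,\ell_{k+n-1,1}$. Also $\ell_{r,1}(x)=xL_r^{(1)}(-x)/(r+1)$, where the Laguerre polynomials $L_r^{(1)}$ are orthogonal for the weight $\lambda e^{-\lambda}$. The common factor $x$ contributes $D^n$ to the Wronskian.

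We use the confluent form of the formula in [19]. For orthogonal polynomials of degrees $k,\dots,k+n-1$ with weight $\omega$, the Wronskian at $x$ is a constant times
$$\int\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^k(x-\lambda_i)^n\omega(\lambda_i)\,d\lambda .$$
Put $x=-D$ and shift each $\lambda_i$ by $D$. With $C$ independent of $D$, we obtain
$$R_k=C\int\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i(1-D/\lambda_i)^+\lambda_i^Me^{-\lambda_i}\,d\lambda .$$
Without the factors $(1-D/\lambda_i)^+$, the integrand is proportional to the eigenvalue density of $V$. Finally, $e^{-kD}\le R_k\le1$, so letting $D\to0$ identifies $C$ as the normalizing constant. ∎

## Appendix B: Proof of Theorem 2

Put $a=\min(1,D/M)$. Since $M\theta=\mathbb EY\le D$, we have $\theta\le a$. Lemma 1 and the identity $\Pr(N=M)=(D/M)(1-\theta)p_n$ give
$$\operatorname{Var}Y=M\theta^2-M(M+1)(1-\theta)(D/M-\theta).$$
As the variance is nonnegative,
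$$\operatorname{Var}Y\le M\theta^2,\qquad\theta\le a\le(1+M^{-1/2})\theta.\tag{4}$$

We use standard Wishart facts [20]. Each $1/(V^{-1})_{ii}$ has the law of a Gamma$(M+1)$ variable $\Gamma$, and
$$\mathbb E\operatorname{tr}V^{-1}=\frac kM,\qquad\mathbb E\operatorname{tr}V^{-2}=M\operatorname{Var}(\operatorname{tr}V^{-1})=\frac{k(k+M)}{M(M^2-1)}.$$

*Upper bound on $R_k$.* Apply Hadamard's inequality to $I-DV^{-1}$ when it is positive definite, and then Hölder's inequality. This gives
$$R_k\le\mathbb E\big[((1-D/\Gamma)^+)^k\big].\tag{5}$$
Hence $\sum_{k\ge0}R_k\le\mathbb E\max(1,\Gamma/D)\le(1+O(M^{-1/2}))/a$.

*Lower bound on $R_k$.* Suppose $a<1$, and write $1-D/\lambda_i=(1-a)(1+\epsilon_i)$. The moments above show that $\sum\epsilon_i$ has mean zero. They also show that $(\sum\epsilon_i)^2$ and $\sum\epsilon_i^2$ each have mean at most $a^2k^2/((1-a)^2n)$. We have
$$\prod(1+\epsilon_i)^+\ge1+\sum\epsilon_i-\Big(\sum\epsilon_i\Big)^2-5\sum\epsilon_i^2.$$
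Indeed, if all $|\epsilon_i|\le\frac12$, this follows from $\log(1+\epsilon)\ge\epsilon-\epsilon^2$. Otherwise the right side is negative.

Thus $R_k\ge(1-a)^k-6a^2k^2(1-a)^{k-2}/n$ for $k\ge2$, while $R_1\ge1-a$ by Jensen's inequality. Summing gives $\sum R_k\ge(1-24/n)/a$, which is trivial when $a=1$. With (4), we conclude that
$$\theta\sum_{k\ge0}R_k=1+O(M^{-1/2}).\tag{6}$$

*The average.* Index one device's tasks by the integers. Let $\chi_j$ indicate that tasks $1,\dots,j-1$ are all dropped, and put $S=\sum_{j\ge1}\chi_j$. Then $\mathbb ES=1+(1-\theta)\sum R_k$. By (5), $\|S\|_4=O(\|\max(1,\Gamma/D)\|_4)=O(1/\theta)$.

When a task is generated, the AoI equals the sum of the preceding latencies, back to and including the last delivered task. By stationarity,
$$M\theta\,\bar\Delta_m=\tfrac12\mathbb EY^2+\sum_{j\ge1}\mathbb E[Y_0Y_j\chi_j].$$
Write $Y_j=M\theta+e_j$, and use $2|e_0e_j|\le e_0^2+e_j^2$. After a shift, the terms containing $e_j$ sum against the backward analogue of $S$, which has the same law as $S$. Replacing $Y_0Y_j$ by $(M\theta)^2$ therefore changes the sum by at most
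$$2M\theta\|e_0\|_2\|S\|_2+\|e_0\|_2\|e_0\|_4\|S\|_4=O(M\theta\sqrt M).$$
Here $\|e_0\|_4=O(M\theta)$, because $Y$ is bounded both by $D$ and by a Gamma$(M)$ variable. By (4) and (6),
$$\bar\Delta_m=M\theta\big(\tfrac12+\mathbb ES\big)+O(\sqrt M)=M+\tfrac12Ma+O(\sqrt M).\qquad∎$$

## Appendix C: Proofs of Lemma 2 and Proposition 2

*Lemma 2.* Let $t_i$ be the $i$th departure time. Task $i$ is generated no earlier than $t_{i-M}$, so
$$t_i\ge\min\{\text{first point of }\Pi\text{ after }t_{i-1},\ t_{i-M}+D\},$$
with equality under zero wait. The right side is monotone in the earlier departure times. Compare with a stationary zero-wait system driven by the same $\Pi$, shifting its indices by $M$. The expected number of departures in $[0,T]$ is then at most $T/\theta+O(1)=(M+\iota)T/D+O(1)$.

Let $\Sigma$ and $W$ be the expected total slack and waiting time of device 1 in $[0,T]$. Its expected number of tasks is $(T-W+\Sigma)/D+O(1)$. Each task accounts for $M$ departures, namely its own and the $n$ ahead of it. Every point of $\Pi$ during a wait is a further departure. Therefore
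$$M(T-W+\Sigma)+DW\le(M+\iota)T+O(1).$$
Since $W\le\Sigma$ and $D\le M$, we get $D\Sigma\le\iota T+O(1)$. ∎

*Proposition 2.* Let a set of devices have task rate $\rho$, delivery rate $\nu$, and slack rate $\sigma$. These are expectations over $[0,T]$ divided by $T$, and we omit boundary terms that vanish as $T\to\infty$.

A task has slack in $(0,x]$ only if $\Pi$ has a point in the last $x$ time units before its deadline. Given the history at its generation, this has probability at most $x$. Hence
$$\sigma\ge\int_0^\infty(\nu-\rho x)^+dx=\frac{\nu^2}{2\rho}.\tag{7}$$
Also, by convexity, a device with delivery rate $\nu$ has average AoI at least $1/(2\nu)$.

For (a), device 1 has $\sigma\le\iota/D\le(1+o(1))/M$ and $\rho\le(1+\sigma)/D$. Thus (7) gives $\nu^2\le(2+o(1))/(MD)$.

For (b), the rivals have $n+\bar U$ departures per period on average. Here $\bar U$ is the mean number of points of $\Pi$ in a period after the delivery to device 1, so $\bar U\le\mathbb E(N-1)^+\le D^2/2$. Rivals never wait, so $\sigma=\rho D-n=\bar U$. Now (7) gives $\nu^2\le2(n+\bar U)\bar U/D\le MD$. The AoI bound follows by convexity. ∎

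## Appendix D: The Flow of Rivals

Device 1 is now clocked, with $D/n\to0$ and $nD\to\infty$. Put $L=n^2/D$, so that $n\ll L\ll n^3$. "With high probability" (w.h.p.) means with failure probability $O(n^{-p})$ for every $p$, uniformly in the initial state. For a finite set $\zeta$, write $\zeta(x,y]$ for its number of points in $(x,y]$.

### A. Hammersley Systems

For disjoint finite sets $\zeta,P$, define
$$c(y;\zeta,P)=\max_{0\le x\le y}\big(P(x,y]-\zeta(x,y]\big),\qquad F(\zeta,P)=P\cup\{y\in\zeta:c(y-;\zeta,P)=0\}.$$
Thus $c$ is the content of an auxiliary queue with arrivals $P$ and service attempts $\zeta$. The set $F$ consists of its arrivals and unused attempts. Checking each jump gives
$$F(\zeta,P)(0,y]=\zeta(0,y]+c(y;\zeta,P)=\max_{x\le y}\big(\zeta(0,x]+P(x,y]\big).\tag{8}$$
Enlarging $\zeta$ lowers $c$, and hence enlarges $F$. We call this *monotonicity*.

A *system* on $(0,z]$ has an initial set $\zeta_0$, point sets $P_k$, and removal numbers $U_k$. It forms $\zeta_k$ by deleting the $U_k$ leftmost points of $F(\zeta_{k-1},P_k)$, or all of them if there are fewer. Put $H_k=U_1+\dots+U_k$.

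A *chain* is a sequence of points with increasing positions and nondecreasing indices $k$. Let $G(r,k)$ be the length of the longest chain from $P_{r+1},\dots,P_k$ in $(0,z]$. By (8),
$$H_k+\zeta_k(0,y]=\max\Big\{H_k,\ \max_{x\le y}\big(H_{k-1}+\zeta_{k-1}(0,x]+P_k(x,y]\big)\Big\}.$$
Iterating, for some $0\le e_k\le|\zeta_0|$,
$$\Lambda_k:=H_k+|\zeta_k|=\max_{0\le r\le k}\big[H_r+G(r,k)+e_k\mathbf 1\{r=0\}\big].\tag{9}$$
If $\zeta_k\neq\emptyset$, then $\Lambda_k-\Lambda_{k-1}=c(z;\zeta_{k-1},P_k)$.

The system started empty at index $r$, without removals, has $G(r,k)$ points at index $k$. It is contained in any such system started earlier. By (8) and monotonicity,
$$G(r,k)-G(r,k-1)\ \text{ is nondecreasing in }r\le k-1.\tag{10}$$

*A stationary system.* Let the $P_k$ be independent unit-rate Poisson processes, and let $0<q<1$. Take independent geometric$(q)$ variables $\tilde U_0,\tilde U_1,\dots$, meaning $\Pr(\tilde U_k\ge j)=q^j$. Take an independent Poisson process $\hat\xi_0$ of rate $1/q$. Let $\xi_k$ be $\hat\xi_k$ without its first $\tilde U_k$ points, and let $\hat\xi_{k+1}=F(\xi_k,P_{k+1})$.

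Consider the stationary M/M/1 queue with initial content $\tilde U_{k-1}$, arrivals $P_k$, and attempts $\hat\xi_{k-1}$. Its arrivals and unused attempts form $\hat\xi_k$. Let $\tilde c_k$ be its content at $z$. In reversed time the queue has the same law, with attempts $\hat\xi_k$ and initial content $\tilde c_k$. This is the argument of [12].

It follows that each $\hat\xi_k$ is Poisson of rate $1/q$ and independent of $\tilde c_1,\dots,\tilde c_k$. Hence the $\tilde c_k$ are independent geometric$(q)$ variables. If $\xi_{k-1}\ne\emptyset$, then $\tilde c_k=c(z;\xi_{k-1},P_k)$.

### B. The Edge Queue as a System

Let device 1 generate at times $0,D,2D,\dots$. Identify *round* $k$, the interval $((k-1)D,kD)$, with $(0,D)$. Let $P_k$ be the points of $\Pi$ in this round. Let $\eta_{k-1}$ be the deadlines of the $n$ rival tasks present at its start.

By (8), the departures in the round are exactly $F(\eta_{k-1},P_k)$. Indeed, the $j$th rival task is dropped precisely when only $j-1$ departures precede its deadline.

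Departure $n+1$, if it occurs, is the delivery to device 1. Call the later departures *overtakes*. From now on $U_k$ is their number and $H_k$ is their cumulative number. Let $P_k'$ be $P_k$ without the delivery to device 1. The rivals depart at $F(\eta_{k-1},P_k')$, and the last $n$ of these points form $\eta_k$.

Thus $\eta$ is a system on $(0,D]$ with points $P'_k$ and removals $U_k$. Writing $G'$ for its chain lengths, (9) becomes
$$H_k+n=\max_{0\le r<k}\big[H_r+G'(r,k)+e_k\mathbf 1\{r=0\}\big],\qquad0\le e_k\le n.\tag{11}$$

Fix a deterministic $z\le D$ with $z/D\to1$. Below, $G$ refers to the full sets $P_k$ on $(0,z]$.

**Lemma D.1.** *Fix $K,\epsilon>0$. W.h.p., for all $0\le r\le k\le KL$, both $G(r,k)$ and $G'(r,k)$ are within $\epsilon n$ of $2\sqrt{D(k-r)}$.*

*Proof.* There are polynomially many pairs, so it suffices to treat one. We may assume $m=k-r\ge\epsilon^2L/16$. For smaller $m$ the lower bound is trivial, and the upper bound follows by enlarging the interval. Thus $Dm\asymp n^2$.

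*Upper bound.* Use the stationary system on $(0,D]$ with $q=\sqrt{D/m}\to0$. By (9), both lengths are at most a sum of $m$ geometric$(q)$ variables plus a Poisson variable of mean $D/q$. By Chernoff's bound, each of these two terms is at most $\sqrt{Dm}+\epsilon n/4$ w.h.p.

*A lower bound that survives deletions.* Give each point of round $i$ an independent uniform height in $(i-1,i)$. This produces a planar Poisson process on $(0,z]\times(r,k]$ whose increasing sequences are chains. In a rectangle of area $B$, the longest increasing sequence has mean $(2+o(1))\sqrt B$ as $B\to\infty$ (see [11]).

Fix a small $\delta$ and then a large $B$. Cut our rectangle into $j\times j$ equal cells, where $j=\lfloor\sqrt{zm/B}\rfloor\asymp n$. For each integer $0\le d\le\delta j$, concatenate the longest sequences in the cells $(i,i+d)$. By Chernoff's bound, w.h.p. all these chains have length at least $(2-5\delta)\sqrt{Dm}$.

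These chains are disjoint. Deleting $\delta'n^2$ points therefore leaves one of them shortened by at most $\delta'n^2/(\delta j)$. So for a small constant $\delta'$, the required lower bound holds after any $\delta'n^2$ deletions.

*Device 1 deletes few points.* Insert the upper bound with $\epsilon=\frac12$ into (11), and use $2\sqrt{Dm}\le n/2+2Dm/n$. For some $r<k$,
$$H_k\le H_r+n\mathbf 1\{r=0\}+2D(k-r)/n.$$
By induction, $H_k\le(1+2K)n$ for all $k\le KL$ w.h.p.

Fix $\gamma>0$. In these rounds, deliveries to device 1 with slack at most $\gamma D$ use points in the last $\gamma D$ of a round. W.h.p. there are at most $2\gamma Kn^2$ such points. Each delivery with larger slack is followed by an overtake with conditional probability at least $1-e^{-\gamma D}$. Since $n^2(1-e^{-\gamma D})\gg n$, the bound on $H_k$ implies that there are fewer than $\gamma n^2$ of them w.h.p. Choose $\gamma$ with $(2K+1)\gamma\le\delta'$. ∎

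### C. Comparison with Independent Variables

Put $c_k=c(z;\eta_{k-1},P_k)$.

**Lemma D.2.** *For each $\alpha\in(\frac12,1)$ there is $K_0$ with the following property. There are independent geometric$(\alpha D/n)$ variables $\tilde c_k$, independent of all the points of the $P_k$ in $(z,D)$, such that for each fixed $K$, w.h.p. $c_k\ge\tilde c_k$ for all $K_0L\le k\le KL$.*

*Proof.* Fix a large integer $j$, put $\epsilon=j^{-2}$, and work on the event of Lemma D.1. Write $h(\tau)=H_k/n$ for $\tau=k/L\le K$. The $O(\cdot)$ terms below refer to large $j$, with $n$ large in terms of $j$ and $K$.

*Step 1: $h$ has slope nearly 1.* Split $[\sigma,\tau]$ into $i$ nearly equal pieces and apply (11) to each. This gives
$$h(\tau)-h(\sigma)\ge2\sqrt{i(\tau-\sigma)}-i-2i\epsilon.\tag{12}$$
In particular, $h(\tau)-h(\sigma)\ge(1-2\epsilon)\lfloor\tau-\sigma\rfloor$. Also by (11), each $\tau>0$ has some $\sigma<\tau$ with
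$$h(\tau)\le h(\sigma)+\mathbf 1\{\sigma=0\}+2\sqrt{\tau-\sigma}-1+\epsilon.$$

Let $\tau\ge10j$, and iterate this inequality $j$ times. The iteration cannot reach 0, since that would give $h(\tau)\le1+2\sqrt{j\tau}$, contradicting $h(\tau)\ge(1-2\epsilon)\lfloor\tau\rfloor$. By concavity it ends at some $\sigma=\tau-jx$ with
$$h(\tau)-h(\sigma)\le2j\sqrt x-j+j\epsilon.\tag{13}$$
Comparing (13) with (12) for $i=j\pm1$ gives $x=1+O(1/j)$.

Let $|\tau'-\tau|\le10$. Subtracting (13) from (12) on $[\sigma,\tau']$, with $i=j$, gives $h(\tau')-h(\tau)\ge\tau'-\tau-O(1/j)$. By symmetry,
$$h(\tau')-h(\tau)=\tau'-\tau+O(1/j)\qquad(\tau,\tau'\ge10j,\ |\tau'-\tau|\le10).\tag{14}$$

*Step 2: Location of the maximizers.* Let $\zeta$ be the system on $(0,z]$ with initial set $\eta_0\cap(0,z]$, full point sets $P_k$, and removals $U_k$. Monotonicity and induction give $\eta_k\cap(0,z]\subseteq\zeta_k$. Hence $c_k\ge c(z;\zeta_{k-1},P_k)$.

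Consider (9) for $\zeta$, with $k\ge11jL$. Subtract $H_k$, divide by $n$, and put $s=(k-r)/L$. For $s\le10$, the term indexed by $r$ is $2\sqrt s-s+O(1/j)$, by (14). For $s>10$ it is negative by (12), even when $r=0$. Every maximizer therefore has $s=1+O(j^{-1/2})$.

Now take the stationary system $\xi$ on $(0,z]$, with the same $P_k$ and $q=\alpha D/n$. Denote its quantities with tildes. W.h.p., $|\xi_0|\le4n$ and $|\tilde H_r/n-\alpha r/L|\le\epsilon$ for all $r\le KL$. Its terms with $r>0$ are therefore $2\sqrt s-\alpha s+O(\epsilon)$, and its term with $r=0$ is negative. Every maximizer has $s=\alpha^{-2}+O(1/j)$.

In neither system is $r=k$ a maximizer, so $\zeta_k$ and $\xi_k$ are nonempty.

*Step 3: Comparison.* Let $k\ge12jL$. Let $r$ be a maximizer for $\Lambda_{k-1}$, and $r'$ a maximizer for $\tilde\Lambda_k$. If $j$ is large in terms of $\alpha$, Step 2 gives $0<r'\le r$. By (9) and (10),
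$$\begin{aligned}c_k\ge\Lambda_k-\Lambda_{k-1}&\ge G(r,k)-G(r,k-1)\\&\ge G(r',k)-G(r',k-1)\ge\tilde\Lambda_k-\tilde\Lambda_{k-1}=\tilde c_k.\end{aligned}$$
Take $K_0=12j$. ∎

## Appendix E: Proof of Theorem 3

Put $\kappa=\sqrt{2D/n}$. Then $\kappa\to0$ and $\kappa/D\to0$, and we must show $\bar\Delta_1\sim D/\kappa$. "On average" refers to the upper limit of averages over rounds, taken before $n\to\infty$.

By Lemma 2 and (1), the expected slack of device 1 per round is on average at most
$$\iota\le(1+o(1))\kappa^2/2.\tag{15}$$
The same bound holds for $\mathbb EU_k$, since overtakes are the points of $\Pi$ during its waits.

*Step 1: Few rivals lie just ahead of device 1.* Fix $\beta\in(0,1)$. Put $z=D-\beta\kappa$, $Q_k=\eta_k(z,D]$, and $A_k=(P_k(z,D]-1)^+$. We claim that
$$Q_k\le\max(Q_{k-1}-c_k,\,1)+A_k.\tag{16}$$
The left side is at most the number of rival departures in $(z,D)$ in round $k$. By (8), there are $n-Q_{k-1}+c_k$ departures in $(0,z]$.

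If this number is at least $n$, every later rival departure uses a point of $P_k$, so there are at most $1+A_k$. Otherwise, $Q_{k-1}-c_k$ of the original rival tasks remain. There are then at most $A_k$ overtakes, because device 1 must first use a point in $(z,D)$. This proves (16).

Choose $\alpha\in(\frac12,1)$ and $u>0$ with $\beta^2e^u<\alpha$. The sequences $(A_k)$ and $(\tilde c_k)$ are independent, and
$$\mathbb Ee^{u(A_k-\tilde c_k)}=1+\frac Dn\Big((1-e^{-u})(\beta^2e^u-\alpha)+o(1)\Big)\le e^{-bD/n}$$
for a constant $b>0$. Take $K=K_0+1+u/b$, $s=\lceil K_0L\rceil$, and $t=\lfloor KL\rfloor$. Iterating (16) and using Lemma D.2, w.h.p.
$$Q_t\le\max\Big\{n+\sum_{k=s+1}^t(A_k-\tilde c_k),\ \ 1+A_t+\max_{s<r\le t}\sum_{k=r}^{t-1}(A_k-\tilde c_{k+1})\Big\}.$$
The first expression has exponential moment of order $u$ at most $e^{un-b(t-s)D/n}\le1$. The inner maximum exceeds $x$ with probability at most $e^{-ux}$, by the supermartingale maximal inequality. On the exceptional event we use $Q_t\le n$.

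Thus $\mathbb EQ_t^4=O(1)$, uniformly in the initial state. By the Markov property,
$$\sup_{t\ge KL}\mathbb EQ_t^4=O(1).\tag{17}$$

*Step 2: Outages are short.* Let $t+S_t$ be the first round after $t$ with a delivery to device 1. Such a delivery has occurred once $(z,D)$ contains a chain of $Q_t+1$ points from rounds after $t$. Otherwise there would be no removals or deletions, and iterating (8) would give $|\eta_k|\ge(n-Q_t)+(Q_t+1)$.

Split $(z,D)$ into $Q_t+1$ equal intervals, and wait for a point in each in turn. This gives $\mathbb E[S_t^2\mid\eta_t]=O((Q_t+1)^4\kappa^{-2})$. Hence
$$\sup_{t\ge KL}\mathbb ES_t^2=O(\kappa^{-2}).\tag{18}$$

*Step 3: The interval is usually empty.* Fix $\beta'\in(0,1)$ and put $g=\beta'\kappa$. Let $\mathcal E_t$ be the event that $\eta_t$ has no point in $(D-g,D)$. We show that $\Pr(\mathcal E_t^c)=o(1)$ on average.

Apply Step 1 with $\beta\in(\beta',1)$, and let $m=\lceil\kappa^{-3/2}\rceil$. By (17) and $m\kappa\to\infty$, with probability $1-o(1)$ the rounds $t-m+1,\dots,t$ contain a chain of $Q_{t-m}$ points in $(z,D-g)$. By (15), these rounds contain an overtake with average probability at most $m\iota=o(1)$.

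In a round without overtakes, $\eta_k$ consists of the first $n$ points of $F(\eta_{k-1},P_k)$. So if the chain exists and there is no overtake, (8) gives $\eta_t(0,D-g]=n$. This proves the claim.

*Step 4: Upper bound.* On $\mathcal E_t$, the argument of Step 2 shows that one point in $(D-g,D)$ forces a delivery. By (18), Step 3, and the Cauchy–Schwarz inequality, on average
$$\mathbb ES_t\le\frac1{1-e^{-g}}+o(1/\kappa).$$
If the last delivery before round $k$ was in round $k'$, the AoI during round $k$ is at most $D(1+k-k')$. The sum of $k-k'$ over $k\le T$ is at most $\sum_{t<T}S_t$. The period before the first delivery contributes a finite expected area. Therefore $\bar\Delta_1\le(1+o(1))D/(\beta'\kappa)$, and $\beta'$ may be taken arbitrarily close to 1.

*Step 5: Lower bound.* Call round $k$ *early* if device 1 is delivered in it although $P_k$ has no point in $(D-g,D)$. Its slack is then at least $g$.

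On $\mathcal E_{k-1}$, if $P_k$ does have a point in this interval, delivery occurs no later than the first such point. These rounds are not early. They contribute expected slack at least $\Pr(\mathcal E_{k-1})(g-1+e^{-g})$. By (15) and Step 3, the average probability $\pi$ of an early round satisfies
$$g\pi\le(1+o(1))\frac{\kappa^2}2-(1-o(1))\frac{g^2}2,\qquad\text{so}\qquad\pi\le\Big(\frac{1-\beta'^2}{2\beta'}+o(1)\Big)\kappa.$$

A block of $i$ rounds has no delivery if it has no point in $(D-g,D)$ and no early round. The long-run average probability of this is at least $e^{-i\kappa}-i\pi$. The AoI in a round without a delivery is at least $D$ times the number of immediately preceding rounds without one. Hence, for any fixed $B$,
$$\bar\Delta_1\ge D\sum_{2\le i\le B/\kappa}(e^{-i\kappa}-i\pi)\ge\frac D\kappa\Big(1-e^{-B}-\frac{B^2(1-\beta'^2)}{4\beta'}-o(1)\Big).$$
Let $\beta'\uparrow1$ and then $B\to\infty$. Together with Step 4, this gives $\bar\Delta_1\sim D/\kappa\sim\sqrt{MD/2}$. ∎
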